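# A Short Proof of the Mode Limit of Extended Order-p Means

Claude

*Autonomous unpublished manuscript*

### Abstract

Order-$p$ means of a probability density on the real line can be defined for all exponents $p>-1$. Welk showed that they tend to the mode as $p\to-1$, for piecewise continuous densities in which one local maximum exceeds all others by a fixed positive margin. We give a shorter proof, with the convention that a density takes the larger of its one-sided limits at a jump. The idea is that one half of every interval centred at a point away from the mode faces away from the mode. Comparison with a uniform distribution turns this into a single bound on the objective function at all such points, and no integral has to be split. The proof yields an explicit range of exponents. It also carries over to densities on $\mathbb R^d$ that are continuous at the mode and stay bounded away from their maximum outside each neighbourhood of it.

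*Keywords:* order-$p$ means, mode, probability integral transform.

## 1. Introduction

For a probability density $\gamma$ on the real line and an exponent $p>0$, an order-$p$ mean is a number $\mu$ at which the average of $|\mu-x|^p$ with respect to $\gamma$ is smallest. The exponents $2$ and $1$ give the arithmetic mean and the median. For discrete data, Barral Souto (1938) obtained the mode in the limit $p\to0$. Fréchet (1948) found that this fails for densities. A historical account is given by Welk (n.d.).

**Negative exponents.** In their study of image filters, Welk and Weickert (2019, 2021) admitted exponents $-1<p<0$, for which the average is maximised instead. Welk (n.d., Proposition 2) then showed that the mode is recovered as $p\to-1$. His proof compares the mode with a competing point on two windows of equal radius, splitting the difference of the objective values into eight integrals. A second step adjusts radii and density levels so that the comparison serves all competitors at once. We know of no other proof of this result.

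**Related work.** Bassett and Deride (2019) treat the analogous limit for the 0–1 loss with a shrinking window by hypo-convergence, and our convention for jumps agrees with theirs. Our Lemma 1 is not new. It is a form of the bathtub principle (Lieb and Loss 2001, Theorem 1.14), and of the pointwise estimate of Riesz potentials by the maximal function due to Hedberg (1972). O'Hara (2012) uses reflections in a different way, through moving planes, to locate the extrema of Riesz potentials of bodies.

**Goals of this work.** We aim at a proof of the mode limit that needs no window around the competing point. If $\mu$ keeps a distance $\varepsilon$ from the mode $m$, then $\gamma$ is at most some $c<\gamma(m)$ on the entire half-line beyond $\mu$. The distance from $\mu$ to a random point drawn from $\gamma$ therefore has a density bounded *everywhere* by $\gamma(m)+c$. (This is the folded density which Welk introduces in his Eq. (9) to relate order-$p$ means to power means.) Near the mode, both sides contribute almost $\gamma(m)$. The theorem thus comes down to the inequality $\gamma(m)+c<2\gamma(m)$.

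**Structure of the paper.** Section 2 fixes the definitions. Section 3 contains the proof, followed by remarks and the multivariate version. Section 4 tests the resulting range of exponents on an example, and Section 5 gives a summary.

## 2. Concept of order-p means and modes

### 2.1. Densities

A *density* is a piecewise continuous function $\gamma:\mathbb R\to[0,\infty)$ with integral $1$. It has finitely many discontinuities in each bounded interval and finite one-sided limits everywhere. At a discontinuity we let $\gamma$ take the larger of the two limits. Welk leaves these values unspecified, and Section 3.3 explains why they cannot be arbitrary. We use only two consequences of this definition:

- **(P1)** $\gamma$ is upper semicontinuous, so it attains a maximum on every compact interval.
- **(P2)** If $b<\gamma(x)$ for some $x$, then $\gamma\ge b$ on an interval of positive length.

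Throughout, $X$ is a random variable with density $\gamma$.

### 2.2. Means and modes

The following two notions are those of Welk (n.d.).

**Definition 1 (Order-$p$ mean).** For $-1<p<0$ let

$$F_p(\mu):=\int_{\mathbb R}|\mu-x|^p\,\gamma(x)\,\mathrm dx=\mathbb E\,|X-\mu|^p. \tag{1}$$

Every global maximiser $\mu_p$ of $F_p$ is called an order-$p$ mean of $\gamma$.

Welk minimises $E_{p,\gamma}=-F_p$, which is the same thing. We do not assume that the maximiser is unique.

**Definition 2 (Unique mode).** A local maximum $m$ of $\gamma$ is its unique mode if there is a $\tau>0$ such that $\gamma(m')<\gamma(m)-\tau$ for every other local maximum $m'$, strict or not.

## 3. Convergence of extended order-p means

### 3.1. Two lemmas

The first lemma bounds a negative moment by that of a uniform distribution. It uses the probability integral transform: if $Y$ has a continuous distribution function $G$, then $G(Y)$ is uniform on $(0,1)$ (Casella and Berger 2002, Theorem 2.1.10).

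**Lemma 1.** *Let $L>0$, and let $Y\ge0$ have a continuous distribution function $G$ with $G(t)\le Lt$ for all $t\ge0$. Then $(p+1)\,\mathbb E\,Y^p\le L^{-p}$ for $-1<p<0$.*

*Proof.* We have $Y\ge G(Y)/L$ and $p<0$. Hence $\mathbb E\,Y^p\le L^{-p}\int_0^1u^p\,\mathrm du=L^{-p}/(p+1)$. □

The second lemma turns Definition 2 into a bound on $\gamma$. Welk's proof uses this fact too, without deriving it.

**Lemma 2.** *Let $\gamma$ have the unique mode $m$. Then $\gamma\le\gamma(m)$, and for each $\varepsilon>0$ there is a $c<\gamma(m)$ such that $\gamma(x)\le c$ whenever $|x-m|\ge\varepsilon$.*

*Proof.* Suppose that $m\le z<x$ and $\gamma(x)>\gamma(z)$. By integrability, $\gamma(y)<\gamma(x)$ for some $y>x$. The maximum of $\gamma$ on $[z,y]$, which exists by (P1), is then attained at an interior point. This point is a local maximum other than $m$, so $\gamma(x)<\gamma(m)-\tau$. Together with the mirrored argument, this shows

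$$\gamma(x)\le\max\{\gamma(z),\,\gamma(m)-\tau\}\qquad\text{if } m\le z\le x\ \text{ or }\ x\le z\le m. \tag{2}$$

Taking $z=m$ gives $\gamma\le\gamma(m)$. No other point attains this value, since it would be a local maximum. Thus $c:=\max\{\gamma(m-\varepsilon),\gamma(m+\varepsilon),\gamma(m)-\tau\}$ is less than $\gamma(m)$, and (2) with $z=m\pm\varepsilon$ gives the claim. □

### 3.2. Mode limit

**Proposition 3 (Welk).** *Let $\gamma$ be a density as in Section 2.1 with unique mode $m$, and let $\varepsilon>0$. There is an $\eta\in(0,1]$ such that, whenever $-1<p<-1+\eta$, every order-$p$ mean satisfies $|\mu_p-m|<\varepsilon$.*

*Proof.* Take $c$ from Lemma 2 and put $L:=\gamma(m)+c$.

Let $|\mu-m|\ge\varepsilon$. For every $t>0$, one half of $[\mu-t,\mu+t]$ faces away from $m$. On that half $\gamma\le c$, and on the other half $\gamma\le\gamma(m)$. So $\mathbb P(|X-\mu|\le t)\le Lt$, and Lemma 1 gives

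$$(p+1)F_p(\mu)\le L^{-p}. \tag{3}$$

Since $L<2\gamma(m)$, (P2) provides a number $b>L/2$ and an interval $[a-r,a+r]$, $r>0$, on which $\gamma\ge b$. Hence

$$(p+1)F_p(a)\ge(p+1)\,b\int_{-r}^{r}|t|^p\,\mathrm dt=2b\,r^{p+1}. \tag{4}$$

The right-hand sides of (3) and (4) do not depend on $\mu$, and as $p\to-1$ they tend to $L$ and $2b>L$. For all $p$ close enough to $-1$, therefore, no $\mu$ with $|\mu-m|\ge\varepsilon$ maximises $F_p$. □

### 3.3. Complementary remarks

The proof is now complete, and none of the following is needed for it.

**Comparison with the earlier proof.** The elementary integral in (4) also appears in Welk's Eqs. (21) and (22). The change lies in (3), which holds for all competitors at once and is independent of $r$. The eight integrals, the estimates of their tails and the nested choice of radii and levels all disappear. Continuity at the mode is not used either. The exponential density is therefore covered, although it cannot satisfy Welk's Eq. (26).

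**Values at jumps.** Some convention is unavoidable because $F_p$ ignores single values of $\gamma$. For instance, raise the triangular density $\max\{1-|x|,0\}$ to the value $2$ at $x=5$. Then $5$ satisfies Definition 2, but the order-$p$ means still tend to $0$.

Our convention excludes no case reached by the earlier proof. That proof takes for granted the conclusion of Lemma 2 and the continuity of $\gamma$ at $m$ (Welk's Eqs. (25) and (26)). These two facts suffice for the argument of Section 3.2, whatever the values at jumps are.

**Existence.** Cutting the kernel $|t|^p$ at $|t|=1$ writes $F_p$ as a sum of two convolutions, each of an integrable function with a bounded one. So $F_p$ is continuous and has a maximum on $[m-\varepsilon,m+\varepsilon]$. For the exponents in Proposition 3 this maximum is global by (3) and (4), so order-$p$ means exist.

**An explicit range.** Since $\gamma$ has mass $1$, we have $Lr<2br\le1$. Solving $2b\,r^{p+1}>L^{-p}$ for $p$ shows that one may take

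$$\eta=\frac{\ln(2b/L)}{\ln\bigl(1/(Lr)\bigr)}\in(0,1]. \tag{5}$$

**Multivariate data.** Welk (n.d., Section 3.3) expects a mode limit in $\mathbb R^d$ for $p\to-d$ and leaves it to future work. Our argument gives it when the conclusion of Lemma 2 is assumed and $\gamma$ is continuous at $m$. Let $|\cdot|$ be any norm on $\mathbb R^d$, and define $F_p$ as in (1) for $-d<p<0$.

**Proposition 4.** *Let $\gamma$ be a measurable probability density on $\mathbb R^d$ that is continuous at $m$ and satisfies $\sup_{|x-m|\ge\varepsilon}\gamma(x)<\gamma(m)$ for every $\varepsilon>0$. Then for each $\varepsilon>0$ and all $p>-d$ close enough to $-d$, every maximiser of $F_p$ lies within distance $\varepsilon$ of $m$.*

*Proof.* Let $c$ be the supremum belonging to $\varepsilon$, and put $K:=(\gamma(m)+c)/2$ and $s:=p/d$. Let $V(t)=\omega t^d$ be the volume of a ball of radius $t$.

Let $|\mu-m|\ge\varepsilon$. By the triangle inequality, for every vector $v$ at least one of the points $\mu\pm v$ has distance at least $\varepsilon$ from $m$. So $\gamma(\mu+v)+\gamma(\mu-v)\le2K$, and integration gives $\mathbb P(|X-\mu|\le t)\le KV(t)$. Lemma 1, applied to $Y=V(|X-\mu|)$ with exponent $s$, yields

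$$(s+1)\,\omega^sF_p(\mu)\le K^{-s}.$$

By continuity, $\gamma\ge b$ on a ball of radius $r>0$ around $m$, for some $b>K$. Hence

$$(s+1)\,\omega^sF_p(m)\ge(s+1)\,b\int_0^{V(r)}u^s\,\mathrm du=b\,V(r)^{s+1}.$$

As $s\to-1$, the two bounds tend to $K$ and $b>K$. □

## 4. Demonstration on a toy example

We show that (5) has the right order of magnitude for a narrow peak. Let $\Lambda(x)=\max\{1-|x|,0\}$ and

$$\gamma(x)=\frac{2\Lambda(x/w)+\Lambda(x-3)}{Z},\qquad Z=1+2w,\qquad 0<w\le\tfrac1{64}. \tag{6}$$

The unique mode is $0$. Let $\eta^*$ be the largest admissible $\eta$ in Proposition 3 for $\varepsilon=1$. We claim that

$$\frac{\ln(7/6)}{\ln(3/w)}\le\eta^*\le\frac{\ln4}{\ln(1/w)}. \tag{7}$$

The lower bound follows from (5) with $L=3/Z$, $a=0$, $r=w/8$ and $b=7/(4Z)$, because $Z\le9/8$.

For the upper bound, put $q:=p+1=\ln4/\ln(1/w)$, so that $w^q=1/4$ and $q\le1/3$. Order-$p$ means exist, since $F_p$ is continuous and vanishes at infinity. Let $|\mu|<1$. Lemma 1, applied to the distance from $\mu$ under the density $\Lambda(x/w)/w$ with $L=2/w$, shows that the narrow peak contributes at most $2w\,(2/w)^{1-q}\le4w^q=1$ to $qZF_p(\mu)$. The wide peak is at distance at least $1$ from $\mu$ and contributes at most $q$. Thus

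$$qZF_p(\mu)\le1+q\le\frac43<\frac32\le\frac{2}{1+q}=q\int_{\mathbb R}|t|^p\Lambda(t)\,\mathrm dt\le qZF_p(3).$$

No order-$p$ mean lies in $(-1,1)$ for this $p$, which proves (7).

For comparison, the estimate in Welk's Eq. (23) is conclusive only when $p+1$ is less than twice the product of window radius and density gap. For (6) the radius is below $w$ and the gap is below $2$, so it requires $p+1<4w$. At $w=10^{-6}$ this means $p+1<4\cdot10^{-6}$, whereas (7) places $\eta^*$ between $0.010$ and $0.101$.

## 5. Summary

We have derived the mode limit of extended order-$p$ means from two one-line bounds on the objective function. Away from the mode, $(p+1)F_p$ is at most $(\gamma(m)+c)^{-p}$, because one side of the point carries only low density. At a suitable point near the mode, its lower limit exceeds $\gamma(m)+c$. The same comparison gives an explicit range of exponents, and it proves the multivariate limit under the hypotheses of Proposition 4.

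## References

Barral Souto J (1938). "El modo y otras medias, casos particulares de una misma expresión matemática." Cuadernos de Trabajo No. 3, Instituto de Biometria, Universidad Nacional de Buenos Aires.

Bassett R, Deride J (2019). "Maximum a Posteriori Estimators as a Limit of Bayes Estimators." *Mathematical Programming*, **174**, 129–144. arXiv:1611.05917.

Casella G, Berger RL (2002). *Statistical Inference.* 2nd edition. Duxbury, Pacific Grove.

Fréchet M (1948). "Les valeurs typiques d'ordre nul ou infini d'un nombre aléatoire." *Revue de l'Institut International de Statistique*, **16**(1), 1–22.

Hedberg LI (1972). "On Certain Convolution Inequalities." *Proceedings of the American Mathematical Society*, **36**, 505–510.

Lieb EH, Loss M (2001). *Analysis.* 2nd edition. American Mathematical Society, Providence.

O'Hara J (2012). "Renormalization of Potentials and Generalized Centers." *Advances in Applied Mathematics*, **48**, 365–392. arXiv:1008.2731.

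Welk M (n.d.). "Extended Order-p Means and Modes of Continuous Densities." Manuscript, *Austrian Journal of Statistics*.

Welk M, Weickert J (2019). "PDE Evolutions for M-Smoothers: From Common Myths to Robust Numerics." In *Scale Space and Variational Methods in Computer Vision*, volume 11603 of *Lecture Notes in Computer Science*. Springer, Cham.

Welk M, Weickert J (2021). "PDE Evolutions for M-Smoothers in One, Two, and Three Dimensions." *Journal of Mathematical Imaging and Vision*, **63**(2), 157–185.
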